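# What a Disturbance Rate Bound Is Worth in Safe Control: Sharp Small-Amplitude Thresholds for Bilinearly Disturbed Integrator Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The disturbance-observer-based safe controller of Wang and Xu requires equal input and disturbance relative degrees, $r_I=r_D$, and leaves the case $r_I>r_D$ open. This note determines how far that requirement can be relaxed for integrator chains with an unconstrained input and a disturbance input matrix that is linear in the state up to a bounded term. Let $\omega_0$ bound the disturbance, and let $\theta>0$ be the gain with which the last state enters the first nonzero row of that matrix. If $r_I=r_D+1$ and $\theta\omega_0<1$, every interior state can be kept safe. If $k=r_I-r_D-1\ge1$, arbitrarily small and slow disturbances make this impossible, even with preview. As $\omega_0\to0$, on compact sets of states approaching the boundary, the least time to contact that permits safety is asymptotically $(\theta\omega_0)^{1/k}$ for slow disturbances and $(\Gamma\theta\omega_0)^{1/k}$ for fast ones, where $\Gamma=(r_I-2)!/(r_D-1)!$. Slow variation therefore multiplies the tolerable amplitude by $\Gamma$, and a controller that estimates the disturbance attains this factor. Intermediate rates are only bracketed by the two thresholds.

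## I. Introduction

Control Barrier Functions (CBFs) enforce a constraint $h(x)\ge0$ through an inequality on the input [1]. Under disturbances, the inequality can be built on an estimate of the disturbance in place of its worst case. Wang and Xu [2] did this for systems $\dot x=f(x)+g(x)u+p(x)w$ with a state-dependent matrix $p$, assuming $\|w\|\le\omega_0$ and $\|\dot w\|\le\omega_1$. They ask for safety from every state with $h>0$ [2, Problem 2]. They give sufficient conditions when $r_I=r_D$ and leave the case $r_I>r_D$ open [2, Remark 1].

Several designs address that case. A triangular system with a mismatched disturbance is treated in [3]. The case $r_I=r_D+1$ is treated in [4], assuming that the input does not appear when the disturbance term is differentiated. Arbitrary relative degrees are allowed in [5], where a subset of the safe set is made invariant whenever a recursive barrier inequality holds. The backstepping design of [6] gives input-to-state safety under unmatched uncertainty. These are sufficient conditions. They do not say how much of the safe set must be given up, or how much of it a better observer could win back.

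This note answers both questions for the integrator chains of Section II, in the limit of small $\omega_0$. Let $k=r_I-r_D-1$. For $k\ge1$, define

$$
\tau=(\theta\omega_0)^{1/k},\qquad \Gamma=\frac{(r_I-2)!}{(r_D-1)!},\qquad \nu=\frac{\omega_1\tau}{\omega_0}. \tag{1}
$$

The number $\nu$ measures how far the disturbance can move in time $\tau$, relative to its amplitude. There are two contributions.

(i) *Lower bounds.* Suppose that $p$ is linear up to a bounded term and $\theta>0$. For every $\omega_1>0$, safety requires a time to contact of at least $(1-o(1))\tau$. If $\nu\ge3$, it requires $(1-o(1))\Gamma^{1/k}\tau$. One disturbance signal defeats all inputs at once, so the bounds hold for every observer (Theorem 1).

(ii) *Matching controllers.* A time to contact of $(1+o(1))\Gamma^{1/k}\tau$ suffices for every $p$ of linear growth, without an observer or a rate bound (Theorem 2). For the plants in (i), $(1+o(1))\tau$ suffices as $\nu\to0$, using a disturbance estimate (Theorem 3). For $k=0$ and $\theta\omega_0<1$, no interior state is given up (Proposition 1).

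Some ingredients are classical. A perturbation that lowers the relative degree creates fast zero dynamics [7]–[9], and $\tau$ is their time scale. For a time-invariant linear plant, a real unstable zero imposes an integral constraint on bounded outputs [10]. Theorem 1 uses a finite-horizon, time-varying counterpart of that constraint. Lemma 3 adapts the separation argument behind controllability with positive controls [11]. Lemma 2 and Proposition 1 use the nested barrier variables of [12], [13]. To our knowledge, the two sharp thresholds and the factor $\Gamma$ between them are new.

Section II states the problem. Section III constructs the disturbances, Section IV constructs the controllers, Section V gives examples, and Section VI concludes.

***Notation.*** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $e_i$ for the $i$-th unit vector. A prime denotes differentiation in $s$. Bounds on derivatives of Lipschitz functions hold almost everywhere. Constants denoted by $C$ or hidden in $O(\cdot)$ never depend on $\omega_0$, $\omega_1$, or the integer $M$ of Section III.

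## II. Background and Problem Statement

### A. Background

The integers $r_I$ and $r_D$ are the least $i$ for which $L_gL_f^{i-1}h$ and $L_pL_f^{i-1}h$, respectively, are not identically zero. Write

$$
r=r_I,\qquad \rho=r_D<r,\qquad m=r-1=\rho+k .
$$

Suppose that the functions $x_i=L_f^{i-1}h$, $i\in[r]$, are global coordinates and that $L_gL_f^{r-1}h$ never vanishes. After a change of input, the system reads

$$
\dot x_i=x_{i+1}+p_i(x)w\quad(i\in[m]),\qquad \dot x_r=u+p_r(x)w,\qquad h=x_1. \tag{2}
$$

Here $u\in\mathbb R$ is unconstrained, $w\in\mathbb R^l$, the rows $p_i$ are locally Lipschitz, and $p_i\equiv0$ for $i<\rho$. The state is measured exactly.

### B. Problem Statement

***Assumption 1.*** The disturbance is locally Lipschitz, with $\|w\|\le\omega_0$ and $\|\dot w\|\le\omega_1$. The bounds $\omega_0>0$ and $\omega_1\in(0,\infty]$ are known. Such a disturbance is called *admissible*.

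***Assumption 2.*** There are $L,\theta>0$ such that $\|p_i(x)\|\le L(1+\|x\|)$ for all $i$, and

$$
\|p_\rho(x)\|\le\theta|x_r|+L\big(1+\|(x_1,\dots,x_m)\|\big).
$$

***Assumption 3.*** For $i\ge\rho$, $p_i(x)=\sum_{j=1}^r x_jN_{ij}+b_i(x)$, with constant rows $N_{ij}$ and bounded functions $b_i$. Moreover, $\theta=\|N_{\rho r}\|>0$.

Assumption 1 is in force throughout. Assumption 3 implies Assumption 2 with the same $\theta$.

An initial state is *recoverable* if some causal controller keeps the solution bounded, with $x_1(t)\ge0$ for all $t\ge0$, under every admissible disturbance. The controller may depend on the initial state. An initial state is *lost* if there is one admissible disturbance under which every locally integrable input gives $x_1(t)<0$ at some time. Knowing that disturbance in advance cannot save a lost state. Escape to infinity in finite time does not count as safety.

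For $x_2<0$, define the *time to contact*

$$
T_c(x)=x_1/|x_2| .
$$

Throughout, $K$ is a fixed compact subset of $\{x:x_2<0\}$, and $\varepsilon\in(0,1)$ is fixed.

**Problem 1.** Find a threshold on $T_c$ below which all states of $K$ are lost.

**Problem 2.** Design controllers that recover the states of $K$ above that threshold, up to a relative error that vanishes in the limit considered.

**Remark 1.** If $k\ge2$ and $\omega_1$ is fixed, then $\nu\to\infty$ as $\omega_0\to0$. If the disturbance is scaled down as a whole, so that $\omega_1=O(\omega_0)$, then $\nu\to0$. Thus both the fast and the slow regime arise from the assumptions of [2].

## III. Worst-Case Disturbance Design

To solve Problem 1, we choose the disturbance so that a nonnegatively weighted average of $x_1$ is, up to a small error, independent of the input. This amounts to solving an adjoint equation in which the coefficient of $x_r$ vanishes identically.

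Let $\bar w=N_{\rho r}^\top/\theta$ and $c_{ij}=N_{ij}\bar w$, so that $\|\bar w\|=1$ and $c_{\rho r}=\theta$. For an integer $M\ge0$ and $s\ge0$, put

$$
\Lambda_j(s)=\frac{s^{M+j-1}}{(M+j-1)!}\quad(j\ge1),\qquad \Gamma_M=\frac{(M+m-1)!}{(M+\rho-1)!},\qquad \sigma=\frac{s}{M+1}.
$$

Then $\Gamma_0=\Gamma$ and $\Lambda_m/\Lambda_\rho=s^k/\Gamma_M$. Since $\Lambda_{i+1}/\Lambda_i=s/(M+i)$,

$$
\Lambda_j/\Lambda_i=\kappa_{ij}\,\sigma^{j-i}\quad\text{with }0<\kappa_{ij}\le1\qquad(j\ge i). \tag{3}
$$

Slow disturbances will correspond to large $M$, so the following estimates must be uniform in $M$. Unlabeled sums over $i$ run from $\rho$ to $m$.

**Lemma 1.** *Suppose that Assumption 3 holds and $k\ge1$. There are $\sigma_0\in(0,1]$ and $C_1>0$, independent of $M$, with the following property. On $0\le s\le(M+1)\sigma_0$ there exist $C^1$ functions $\lambda_1,\dots,\lambda_m$ and a Lipschitz function $\alpha$ such that*

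$$
\begin{aligned}
\lambda_1'&=\Lambda_1'+\alpha\textstyle\sum_i\lambda_ic_{i1},\\
\lambda_j'&=\lambda_{j-1}+\alpha\textstyle\sum_i\lambda_ic_{ij}\qquad(2\le j\le m),\\
0&=\lambda_m+\alpha\textstyle\sum_i\lambda_ic_{ir},
\end{aligned}\tag{4}
$$

*and*

$$
|\lambda_j-\Lambda_j|\le C_1\sigma\Lambda_j,\qquad
|\alpha|\le(1+C_1\sigma)\frac{s^k}{\theta\Gamma_M},\qquad
|\alpha'|\le(1+C_1\sigma)\frac{ks^{k-1}}{\theta\Gamma_M}. \tag{5}
$$

*Proof.* We seek $\lambda_j(s)=\Lambda_j(s)q_j(\sigma)$. For $j\in[r]$, let

$$
D_j(\sigma,q)=\textstyle\sum_i c_{ij}\,q_i\,\Lambda_i/\Lambda_\rho .
$$

By (3), these are polynomials in $(\sigma,q)$ whose degrees and coefficients are bounded independently of $M$. Also $D_r=\theta q_\rho+O(\sigma)$. Hence there is $\sigma_1\in(0,1]$, independent of $M$, such that $D_r\ge\theta/4$ on $[0,\sigma_1]\times[\frac12,\frac32]^m$. On this set, the functions

$$
G_j=-q_mD_j/D_r\quad(j\in[m]),\qquad E=\theta q_m/D_r
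$$

are bounded by some $C_0\ge1$ and are $C_0$-Lipschitz for the norm $|\sigma|+\|q\|_\infty$. The constant $C_0$ is independent of $M$.

Set $B=m^2C_0+1$. Choose $\sigma_0\le\sigma_1$ with $B\sigma_0\le\frac12$ and $mC_0(1+B)\sigma_0\le1$. Let $\mathcal Q$ consist of the maps $q:[0,\sigma_0]\to\mathbb R^m$ that are $B$-Lipschitz for $\|\cdot\|_\infty$ and satisfy $q(0)=(1,\dots,1)$. These maps take values in $[\frac12,\frac32]^m$, and $\mathcal Q$ is complete in the supremum norm.

Let $J$ denote integration in $s$ from $0$. Cauchy's formula for repeated integration gives

$$
J^n[\Lambda_m\psi](s)=\Lambda_{m+n}(s)\int_0^1\psi(\xi s)\,\pi_n(d\xi) \tag{6}
$$

for continuous $\psi$. Here $\pi_n$ is the probability measure with density proportional to $\xi^{M+m-1}(1-\xi)^{n-1}$. Define

$$
(\Phi q)_j(\sigma)=1+\sum_{i=1}^j\frac{\Lambda_{m+j-i+1}}{\Lambda_j}\int_0^1G_i\big(\xi\sigma,q(\xi\sigma)\big)\,\pi_{j-i+1}(d\xi).
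$$

By (3), each prefactor is $\sigma^{m-i+1}$ times a constant in $(0,1]$. It therefore vanishes at $0$, is at most $\sigma_0$, and is $m$-Lipschitz. Each integral is bounded by $C_0$ and is $C_0(1+B)$-Lipschitz. Thus $\Phi q$ has Lipschitz constant at most

$$
m^2C_0+mC_0(1+B)\sigma_0\le B,
$$

so $\Phi$ maps $\mathcal Q$ into itself. It is a contraction with constant $mC_0\sigma_0\le\frac12$.

Let $q$ be the fixed point, and put

$$
\lambda_j=\Lambda_jq_j,\qquad \alpha=-\frac{s^k}{\theta\Gamma_M}E(\sigma,q(\sigma)).
$$

Then $\alpha\sum_i\lambda_ic_{ij}=\alpha\Lambda_\rho D_j$. This equals $\Lambda_mG_j$ for $j\le m$, and it equals $-\lambda_m$ for $j=r$. By (6),

$$
\lambda_j=\Lambda_j+\sum_{i=1}^jJ^{j-i+1}[\Lambda_mG_i].
$$

Differentiating proves (4). Finally, $E(\sigma,q(\sigma))$ equals $1$ at $\sigma=0$ and is $C_0(1+B)$-Lipschitz in $\sigma$. The product rule gives (5) with $C_1=2C_0(1+B)$. $\square$

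**Theorem 1.** *Consider system (2) under Assumption 3, with $k\ge1$. There is $\bar\omega>0$, independent of $\omega_1$, such that the following hold for $\omega_0\le\bar\omega$ and $x^0\in K$.*

*(i) If $T_c(x^0)\le(1-\varepsilon)\tau$, then $x^0$ is lost for every $\omega_1>0$.*

*(ii) If $\nu\ge3$ and $T_c(x^0)\le(1-\varepsilon)\Gamma^{1/k}\tau$, then $x^0$ is lost.*

*Proof.* We first construct an admissible disturbance. Let

$$
\beta=1-\varepsilon/2,\qquad T=\beta\Gamma_M^{1/k}\tau,\qquad \sigma_T=T/(M+1).
$$

The number $\Gamma_M$ is a product of $k$ integers between $M+1$ and $m(M+1)$. Hence $\beta\tau\le\sigma_T\le m\tau$. Take $\bar\omega$ so small that $m\tau\le\sigma_0$ and $1+C_1m\tau\le\min\{1/\beta,\,3/\mathrm e\}$.

Set $w(t)=\alpha(T-t)\bar w$ for $t\le T$, and $w(t)=0$ afterwards. This signal is Lipschitz because $\alpha(0)=0$. By (5),

$$
\|w\|\le\omega_0,\qquad \|\dot w\|\le\frac{3k}{\mathrm e}\,\Gamma_M^{-1/k}\,\frac{\omega_0}{\tau}.
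$$

For (i), choose $M$ so large that the last bound is at most $\omega_1$. For (ii), choose $M=0$. Since $\Gamma\ge k!\ge(k/\mathrm e)^k$, the bound is then at most $3\omega_0/\tau\le\omega_1$.

Now apply any locally integrable input. The solution exists on $[0,T]$ by linear growth. Define

$$
Z(t)=\sum_{j=1}^m\lambda_j(T-t)\,x_j(t).
$$

By (2) and (4), the coefficients of $x_2,\dots,x_r$ in $\dot Z$ vanish, and the coefficient of $x_1$ is $-\Lambda_1'(T-t)$. Also $Z(T)=\Lambda_1(0)x_1(T)$. Therefore

$$
Z(0)=\Lambda_1(0)x_1(T)+\int_0^T\Lambda_1'(T-t)x_1(t)\,dt-\int_0^T\sum_i\lambda_i(T-t)\,b_i(x(t))\,w(t)\,dt. \tag{7}
$$

Suppose that $x_1\ge0$ on $[0,T]$. Then the first two terms on the right are nonnegative. By (3) and (5), the absolute value of the third is at most

$$
C\omega_0\textstyle\sum_i\Lambda_{i+1}(T)=O(\omega_0\tau)\Lambda_1(T)=O(\tau^2)\Lambda_1(T).
$$

At $s=T$, the same estimates give $\lambda_1\ge\Lambda_1/2$, $\lambda_2/\lambda_1=\sigma_T+O(\tau^2)$, and $\lambda_j/\lambda_1=O(\tau^2)$ for $j\ge3$. Dividing (7) by $\lambda_1(T)$ yields

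$$
x_1^0\ge\sigma_T|x_2^0|-C\tau^2 .
$$

Since $|x_2|$ is bounded away from zero on $K$, we obtain $T_c(x^0)\ge\sigma_T-O(\tau^2)$. In case (i), $\sigma_T\ge\beta\tau$. In case (ii), $\sigma_T=\beta\Gamma^{1/k}\tau$. For small $\bar\omega$, each contradicts the corresponding hypothesis. $\square$

**Remark 2.** A lost state stays lost when $\omega_0$ increases. Under Assumption 3 with $r_I\ge r_D+2$, the set $\{h>0\}$ therefore contains a nonempty open set of lost states for all $\omega_0,\omega_1>0$. The goal of [2, Problem 2] is unattainable for every such plant.

## IV. Safe Controller Design

This section solves Problem 2. Each of the two controllers performs a maneuver of duration $O(\tau)$ and then switches to an affine feedback.

Let Assumption 2 hold, with $k\ge1$ and $\tau\le1$. Let $x^0\in K$ satisfy $T_c(x^0)\ge\tau$. Introduce

$$
s=t/\tau,\qquad X_i=\tau^{i-1}x_i/x_1^0,\qquad U=\tau^ru/x_1^0 .
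$$

The disturbance term in $X_i'$ is $\tau^ip_i(x)w/x_1^0$. For $i\ge\rho$, its absolute value is at most

$$
\frac L\theta\Big(\frac{\tau^{k+i}}{x_1^0}+\sum_{j=1}^r\tau^{(i-\rho)+(r-j)}|X_j|\Big).
$$

Because $x_1^0\ge\tau\min_K|x_2|$, every coefficient here is $O(\tau)$ except the one with $(i,j)=(\rho,r)$. The second bound in Assumption 2 replaces that coefficient by $1$. Consequently, every trajectory satisfies

$$
X'=AX+e_rU+a(s)X_re_\rho+\Delta(s),\qquad |a|\le1,\qquad \|\Delta\|\le\eta(1+\|X\|), \tag{8}
$$

where $AX=(X_2,\dots,X_r,0)^\top$, $a$ is measurable, and $\eta=O(\tau)$. The initial state is

$$
X(0)=X^b+O(\tau),\qquad X^b=(1,-b,0,\dots,0)^\top,\qquad b=\tau/T_c(x^0). \tag{9}
$$

Under Assumption 3 we may take $a(s)=N_{\rho r}w(\tau s)/(\theta\omega_0)$, which is $\nu$-Lipschitz.

We first identify states at which a maneuver may end. Let $W_S=\mathrm{diag}[1,S,\dots,S^{r-1}]$ for $S>0$.

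**Lemma 2.** *Let $k\ge1$. For each $Y\in\mathbb R^r$ with nonnegative entries and $Y_1>0$, one can choose $\delta_Y>0$ so that the open set*

$$
\mathcal O=\big\{X:\ \|W_SX/\kappa-Y\|<\delta_Y\text{ and }S^{-k}<\delta_Y\text{ for some such }Y\text{ and some }S,\kappa>0\big\}
$$

*has the following property. For each compact $\mathcal O_0\subset\mathcal O$ there is $\eta_0>0$ such that, if $\eta\le\eta_0$, then from each point of $\mathcal O_0$ some affine feedback keeps all solutions of (8) bounded, with $X_1>0$.*

*Proof.* Fix $Y$. For the undisturbed chain, take the affine feedback that gives $(\frac d{ds}+1)^rX_1=Y_1$. Let $\bar X$ be the solution from $Y$, and let $y_j=(\frac d{ds}+1)^j\bar X_1$. Then

$$
y_j(0)\ge Y_1,\qquad y_j'=-y_j+y_{j+1}\quad(j<r),\qquad y_r=Y_1 .
$$

Downward induction gives $\bar X_1\ge Y_1$.

The closed-loop matrix is Hurwitz, so $\bar X$ is bounded. Allow an initial error at most $\delta$ and an additive term of norm at most $2\delta(1+\|X\|)$. Variation of constants gives

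$$
\sup_{[0,s]}\|X-\bar X\|\le C\delta\Big(1+\sup_{[0,s]}\|X-\bar X\|\Big)
$$

for every $s$. Choose $\delta=\delta_Y$ so small that this forces $\|X-\bar X\|<Y_1$.

Now consider (8) in the variable $\tilde X(s)=W_SX(Ss)/\kappa$. The chain keeps its form after a rescaling of the input. The term $aX_re_\rho$ becomes $S^{-k}a\tilde X_re_\rho$. The last term has norm at most $C(S,\kappa)\eta(1+\|\tilde X\|)$. If $S^{-k}<\delta_Y$ and $\eta$ is small, the preceding estimate therefore applies on the whole open set indexed by $(Y,S,\kappa)$. Finitely many of these sets cover $\mathcal O_0$. $\square$

Taking $Y=e_1$ shows that $\kappa e_1\in\mathcal O$ for every $\kappa>0$. Our first controller applies a single pulse and makes no use of the rate bound.

**Theorem 2.** *Consider system (2) under Assumption 2, with $k\ge1$. There is $\bar\omega>0$ such that, for $\omega_0\le\bar\omega$ and every $\omega_1\in(0,\infty]$, each $x^0\in K$ with $T_c(x^0)\ge(1+\varepsilon)\Gamma^{1/k}\tau$ is recoverable.*

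*Proof.* Put

$$
T_*=\Gamma^{1/k},\qquad H=(1+\varepsilon/2)T_*,\qquad s_0=\varepsilon T_*/4,\qquad \mu=\frac{(m-1)!}{kHT_*^{m-2}} .
$$

Then $b\le1/((1+\varepsilon)T_*)<1/H$. Choose a smooth $\varphi\ge0$, compactly supported in $(0,s_0)$, with $\int\varphi=\mu$. Apply $U=\varphi'$.

First let $\Delta=0$ and $X(0)=X^b$. Then $X_r=\varphi$, and

$$
X_1(s)=1-bs+\int_0^s\Big[\frac{(s-\xi)^{m-1}}{(m-1)!}+a(\xi)\frac{(s-\xi)^{\rho-1}}{(\rho-1)!}\Big]\varphi(\xi)\,d\xi .
$$

Write $s-\xi=T_*z$. Since $a\ge-1$, the bracket multiplied by $\mu$ is at least

$$
\frac{T_*}{H}\,(z-1)\,\frac{z^{\rho-1}(1+z+\dots+z^{k-1})}{k}\ \ge\ \frac{T_*}{H}(z-1).
$$

The inequality holds because the last fraction on the left lies in $[0,1]$ for $0\le z\le1$ and is at least $1$ for $z\ge1$. Points $\xi>s$ contribute zero, which also exceeds $T_*(z-1)/H$. Averaging against $\varphi/\mu$ gives

$$
X_1(s)\ge1-bs+\frac{s-s_0-T_*}{H}\ge1-\frac{s_0+T_*}{H}>0\qquad(s\ge0). \tag{10}
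$$

After time $s_0$ we have $X_r=0$, and $X_m$ is a constant $\mu_0$. If $m\ge3$, then $\mu_0=\mu$. If $m=2$, then $\mu_0=1/H-b$. In both cases $\mu_0$ lies in a fixed compact subinterval of $(0,\infty)$. Since $X(s_0)$ is bounded uniformly in $a$ and $b$,

$$
\frac{W_SX(s_0+S)}{\mu_0S^{m-1}}=\Big(\frac1{(m-1)!},\dots,\frac1{1!},1,0\Big)^{\!\top}+O(1/S).
$$

For one sufficiently large $S$, all these endpoints thus lie in a compact subset of $\mathcal O$.

Finally, compare the actual solution of (8), (9) with the solution above for the same function $a$. By Gronwall's inequality, they differ by $O(\tau)$ on $[0,s_0+S]$. For small $\tau$, the actual solution has $X_1>0$ by (10), and it ends in a fixed compact subset of $\mathcal O$. The feedback of Lemma 2 then takes over. $\square$

To improve on Theorem 2, the maneuver must use the fact that $a$ is nearly constant. The next lemma treats a known constant $a$. Although $1+az^k$ may have many roots in the right half-plane, only a real one restricts the initial state.

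**Lemma 3.** *Consider (8) with $k\ge1$, $\Delta=0$, and constant $a\in[-1,1]$. Suppose that $X_r(0)=0$ and*

$$
\sum_{i=1}^mX_i(0)\,\xi^{i-1}>0\qquad\text{for all }\xi\in[0,1]. \tag{11}
$$

*Then some smooth input keeps $X_1>0$ and brings $X$ into $\mathcal O$ in finite time.*

*Proof.* The free response of $X_1$ and its Laplace transform are

$$
P(s)=\sum_{i=1}^mX_i(0)\frac{s^{i-1}}{(i-1)!},\qquad \hat P(z)=\sum_{i=1}^mX_i(0)z^{-i}.
$$

Call $y$ a *profile* if it is smooth and positive on $[0,\infty)$, equals $P$ near $0$, and is constant for large $s$. Its Laplace transform $\hat y$ extends analytically to $z\ne0$.

We first find a profile with

$$
\hat y(z)=\hat P(z)\quad\text{whenever }1+az^k=0\text{ and }\operatorname{Re}z\ge0. \tag{12}
$$

Since $P(0)>0$, a profile $y_0$ is obtained by cutting off $P$ near $0$ and continuing with a positive constant. A positive root exists only if $a<0$, and it is $z_0=|a|^{-1/k}\ge1$. In that case $\hat P(z_0)>0$ by (11). We then take the cutoff time and the constant so small that $\hat y_0(z_0)<\hat P(z_0)$.

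Let $\mathcal Z$ be the set of roots with nonnegative real and imaginary parts. If it is empty, take $y=y_0$. Otherwise consider the convex cone

$$
\mathcal V=\big\{(\hat\psi(z))_{z\in\mathcal Z}:\ \psi\in C_c^\infty(0,\infty),\ \psi\ge0\big\}.
$$

It lies in the real vector space with a real coordinate for $z_0$, if present, and a complex coordinate for each other root in $\mathcal Z$.

Suppose that $\zeta=(\hat P(z)-\hat y_0(z))_{z\in\mathcal Z}$ is not in $\mathcal V$. Then some nonzero linear functional is nonnegative on $\mathcal V$ and nonpositive at $\zeta$. Its coefficients $\gamma_z$ satisfy

$$
\sum_{z\in\mathcal Z}\operatorname{Re}\big(\gamma_z\mathrm e^{-zs}\big)\ge0\qquad(s>0).
$$

The points of $\mathcal Z$ lie on a quarter circle, so their real parts are distinct, and $z_0$ has the largest if it is present. If a nonreal root had $\gamma_z\ne0$, the one with least real part would dominate as $s\to\infty$, and the sum would change sign. Hence $z_0$ is present, $\gamma_{z_0}>0$, and all other coefficients vanish. The functional is then positive at $\zeta$, a contradiction. Thus $y=y_0+\psi$ satisfies (12) for a suitable $\psi\ge0$, with the remaining roots covered by conjugation.

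Next we realize $y$ as the output. The function $F=y^{(m)}$ belongs to $C_c^\infty(0,\infty)$, and $\hat F(z)=z^m(\hat y(z)-\hat P(z))$ for $z\ne0$. Let $\varphi$ be the solution of

$$
\varphi+a\varphi^{(k)}=F
$$

that vanishes near $0$. If $a=0$, then $\varphi=F$. Otherwise, beyond the support of $F$,

$$
\varphi(s)=\sum_{1+az^k=0}\frac{\hat F(z)}{akz^{k-1}}\,\mathrm e^{zs}.
$$

By (12), only roots with negative real part contribute. In both cases $\varphi$ and all its derivatives tend to zero.

Apply $U=\varphi'$. Then $X_r=\varphi$ and $X_1^{(m)}=\varphi+a\varphi^{(k)}=y^{(m)}$. Since $X_1=P=y$ near $0$, we have $X_1=y>0$ throughout. For large $s$, $X_1$ is a constant $\kappa>0$. Hence $X_i=0$ for $2\le i\le\rho$, and $X_{\rho+1+j}=-a\varphi^{(j)}$ for $0\le j\le k$. It follows that $X\to\kappa e_1$, which lies in the open set $\mathcal O$. $\square$

The second controller estimates $a$ with a short probe and then selects a maneuver from a finite list.

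**Theorem 3.** *Consider system (2) under Assumption 3, with $k\ge1$. There are $\bar\omega,\bar\nu>0$ such that, for $\omega_0\le\bar\omega$ and $\nu\le\bar\nu$, each $x^0\in K$ with $T_c(x^0)\ge(1+\varepsilon)\tau$ is recoverable.*

*Proof.* We first build the list. Let $\Pi=[-1,1]\times[0,1/(1+\varepsilon)]$. For $(a_*,b_*)\in\Pi$, the state $X^{b_*}$ satisfies (11). Lemma 3 gives an input on some interval $[0,S_*]$. By Gronwall's inequality, there is $\delta_*>0$ such that the same input keeps $X_1>0$ and ends in a fixed closed ball in $\mathcal O$ whenever

$$
\|X(0)-X^{b_*}\|\le2\delta_*,\qquad \sup_{[0,S_*]}|a-a_*|\le2\delta_*,\qquad \eta\le2\delta_* .
$$

Cover $\Pi$ by finitely many of the open squares with center $(a_*,b_*)$ and half-width $\delta_*$. Let $\delta\in(0,1)$ be at most each selected $\delta_*$, and let $S$ be the largest selected $S_*$. For any $(\hat a,b)\in\Pi$, one listed input then succeeds provided that its starting state is within $\delta$ of $X^b$, $|a-\hat a|\le\delta$ for the next $S$ time units, and $\eta\le\delta$.

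Next we design the probe. Choose $s_0\in(0,1]$ and a nonzero smooth $\varphi_0\ge0$, compactly supported in $(0,s_0)$. Take both so small that, for $U=\varphi_0'$ and $\Delta=0$, every solution from $X^b$ stays within $\delta/2$ of $X^b$ on $[0,s_0]$. This can be done uniformly over $|a(\cdot)|\le1$ and $b\in[0,1]$. For small $\tau$, the actual solution stays within $\delta$ of $X^b$. In particular, $X_1>0$ during the probe.

At time $s_0$, let $\hat a$ be the projection onto $[-1,1]$ of the measured quantity

$$
\frac{X_\rho(s_0)-X_\rho(0)-\int_0^{s_0}X_{\rho+1}\,ds}{\int_0^{s_0}\varphi_0\,ds}
=\frac{\int_0^{s_0}a\varphi_0\,ds}{\int_0^{s_0}\varphi_0\,ds}+O(\tau).
$$

The equality follows from (8) and $X_r=\varphi_0+O(\tau)$. Since $a$ is $\nu$-Lipschitz,

$$
|a(s)-\hat a|\le\nu(1+S)+O(\tau)\qquad(0\le s\le s_0+S).
$$

Take $\bar\nu=\delta/(2+2S)$ and $\bar\omega$ small. The input listed for $(\hat a,b)$ then steers the state safely into a fixed compact subset of $\mathcal O$, where Lemma 2 applies. $\square$

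**Remark 3.** Under Assumption 3, Theorems 1–3 also determine the largest amplitude that a state with a small time to contact can tolerate. It is asymptotic to $T_c^k/\theta$ as $\nu\to0$, and to $T_c^k/(\Gamma\theta)$ when $\nu\ge3$. In the latter regime, even exact preview gains nothing to leading order over the observer-free controller of Theorem 2.

**Remark 4.** When $\Gamma>1$, Theorem 3 fails under Assumption 2 alone. Take $l=1$, $p_\rho=\theta\sqrt{1+x_r^2}$, all other rows zero, and $w\equiv-\omega_0$. For $T=\Gamma^{1/k}\tau$,

$$
x_1(T)-\sum_{i=1}^mx_i^0\frac{T^{i-1}}{(i-1)!}\le\int_0^T\Big[\frac{(T-t)^{m-1}}{(m-1)!}-\theta\omega_0\frac{(T-t)^{\rho-1}}{(\rho-1)!}\Big]|x_r(t)|\,dt\le0 .
$$

This plant therefore has the larger threshold for every $\omega_1$.

It remains to treat $r_I=r_D+1$, where a standard high-gain argument suffices.

**Proposition 1.** *Consider system (2) under Assumption 2, with $k=0$ and $\theta\omega_0<1$. For every $\omega_1\in(0,\infty]$, every state with $x_1>0$ is recoverable by an affine feedback. If $\theta\omega_0\ge1$, there is a plant satisfying Assumption 3, with $k=0$, for which every state is lost.*

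*Proof.* Define $y_j=(\frac d{dt}+\gamma)^jx_1$ for $0\le j<\rho$. These are linear coordinates for $(x_1,\dots,x_\rho)$. Choose $\gamma>0$ so large that all $y_j(0)>0$. Put

$$
v_1=y_{\rho-1}-y_{\rho-1}(0),\qquad v_2=x_r+K_1v_1,\qquad u=-K_2v_2,
$$

and let $R_1=y_{\rho-1}(0)/2$ and $R_2=|x_r(0)|+1$. The box $|v_1|\le R_1$, $|v_2|\le R_2$ contains the initial point in its interior.

While $|v_1|\le R_1$, the equations $\dot y_j=-\gamma y_j+y_{j+1}$ keep all $y_j$ positive and bounded, independently of the gains. Hence

$$
|\dot v_1-x_r|\le\theta\omega_0|x_r|+D
$$

for some $D\ge0$ independent of the gains. Choose $K_1$ with $(1-\theta\omega_0)(K_1R_1-R_2)>D$. On the faces $|v_1|=R_1$, the sign of $x_r$ is opposite to that of $v_1$, and $|x_r|\ge K_1R_1-R_2$. Thus $|v_1|$ strictly decreases there.

While the solution remains in the box, $\dot v_2+K_2v_2$ is bounded independently of $K_2$. For large $K_2$, $|v_2|$ strictly decreases on the other two faces. The solution therefore never leaves the box, which proves the first claim.

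For the second claim, take $l=1$, $p_\rho=\theta(x_r+1)$, $p_r=0$, and $w\equiv-1/\theta$. Then $x_1^{(\rho)}=-1$ for every input. $\square$

## V. Examples

The following two examples need no smallness assumption on $\omega_0$.

**Example 1.** Let $k\ge1$, $l=1$, and $p_\rho=x_r$, with all other rows zero. Thus $\theta=1$. Define

$$
Q_x(\xi)=x_1+x_2\xi+\dots+x_m\xi^{m-1}.
$$

Suppose that $Q_x(\xi)<0$ for some $\xi\in(0,\tau]$. Equations (4) are solved for all $s\ge0$ by $\lambda_j=\Lambda_j$ and $\alpha=-s^k/\Gamma_M$. Take $T=\xi\Gamma_M^{1/k}$. Then $|w|\le\omega_0$ and $|\dot w|\le k\omega_0/T$. As $M\to\infty$, the rate tends to zero and $Z(0)/\Lambda_1(T)\to Q_x(\xi)<0$. By (7), $x$ is lost for every $\omega_1>0$.

Conversely, suppose that $x_r=0$ and $Q_x>0$ on $[0,\tau]$. The scaled initial state satisfies (11), and $\Delta=0$ in (8). The proof of Theorem 3, with this state in place of $X^b$, shows that $x$ is recoverable for all sufficiently small $\omega_1$.

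The smallest instance is

$$
\dot x_1=x_2+wx_3,\qquad \dot x_2=x_3,\qquad \dot x_3=u .
$$

Every state with $x_1+\omega_0x_2<0$ is lost. The disturbance responsible is an arbitrarily slow ramp from $-\omega_0$ to $0$.

**Example 2.** In normalized units, the lateral dynamics of the planar aircraft of [8], linearized at hover, are $\ddot y=-\phi+\epsilon\ddot\phi$. Here $\phi$ is the roll angle, and $\epsilon$ couples the rolling moment to lateral force. Regard $w=-\epsilon$ as an admissible disturbance, and require $y\ge0$. Let the rolling moment be the output of an integrator, as the input is in [2].

With $x=(y,\dot y,-\phi,-\dot\phi,-\ddot\phi)$, this is Example 1 with $r_I=5$ and $r_D=2$. Hence $k=2$ and $\Gamma=6$. From level flight, $x_3=x_4=x_5=0$, the $O(\tau)$ and $O(\tau^2)$ errors in the proofs vanish. The critical time to contact is exactly $\sqrt{6\omega_0}$ when $\nu\ge3$, and it tends to $\sqrt{\omega_0}$ as $\omega_1\to0$. At a given distance and speed, the tolerable coupling is six times larger in the slow limit.

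## VI. Conclusion

For integrator chains whose disturbance matrix is linear up to a bounded term, with $\theta>0$, the safety goal of [2] extends to $r_I=r_D+1$ when $\theta\omega_0<1$, and to no larger difference of relative degrees. For larger differences, we found the leading-order time to contact required under small disturbances, both fast and slow. Slow variation is worth a factor $(r_I-2)!/(r_D-1)!$ in amplitude, and no observer can increase that factor. The matching controllers use large inputs and exact state measurements. The exact threshold for general intermediate $\nu$ remains open, as does the question of whether a CBF-based quadratic program can attain the slow threshold.

## References

[1] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, no. 8, 2017.

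[2] Y. Wang and X. Xu, "Immersion and invariance-based disturbance observer and its application to safe control," arXiv:2309.06718, 2023.

[3] Y. Wang and X. Xu, "Disturbance observer-based robust control barrier functions," arXiv:2203.12855, 2022.

[4] P. S. Oruganti, P. Naghizadeh, and Q. Ahmed, "Robust control barrier functions for sampled-data systems," arXiv:2309.08050, 2023.

[5] X. Wang, W. Xiao, and H. Zhang, "Disturbance rejection control barrier functions," arXiv:2508.01601, 2025.

[6] M. H. Cohen, P. Ong, and A. D. Ames, "Input-to-state safe backstepping: Robust safety-critical control with unmatched uncertainties," arXiv:2602.03691, 2026.

[7] A. Isidori, S. S. Sastry, P. V. Kokotović, and C. I. Byrnes, "Singularly perturbed zero dynamics of nonlinear systems," *IEEE Trans. Autom. Control*, vol. 37, no. 10, 1992.

[8] J. Hauser, S. Sastry, and G. Meyer, "Nonlinear control design for slightly non-minimum phase systems: Application to V/STOL aircraft," *Automatica*, vol. 28, no. 4, pp. 665–679, 1992.

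[9] C. J. Tomlin and S. S. Sastry, "Bounded tracking for nonminimum phase nonlinear systems with fast zero dynamics," in *Proc. 35th IEEE Conf. Decision and Control*, 1996.

[10] K. Lau, R. H. Middleton, and J. H. Braslavsky, "Undershoot and settling time tradeoffs for nonminimum phase systems," *IEEE Trans. Autom. Control*, vol. 48, no. 8, 2003.

[11] S. H. Saperstone and J. A. Yorke, "Controllability of linear oscillatory systems using positive controls," *SIAM J. Control*, vol. 9, no. 2, 1971.

[12] M. Krstic and M. Bement, "Nonovershooting control of strict-feedback nonlinear systems," *IEEE Trans. Autom. Control*, vol. 51, no. 12, 2006.

[13] Q. Nguyen and K. Sreenath, "Exponential control barrier functions for enforcing high relative-degree safety-critical constraints," in *Proc. American Control Conf.*, 2016.
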